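# How Many Rounds Does Federated Regression Need? Optimal Round Complexity for Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of the federated Expectation-Maximization (EM) algorithm suggest that a mixture of linear regressions can be learned in a constant number of rounds once the total sample size is large. We determine when any algorithm can do this, given that uploads are short or private. Consider $m$ clients, each holding $n\le d/2$ Gaussian samples from one of $K$ regressions in dimension $d$. If each client uploads $O(d)$ bits and $m\le 2^d$, we show that a round can divide the squared error by about $mn/(Kd)$ and no more. Under $\varepsilon$-local differential privacy the factor is $mn\varepsilon^2/(K^2d^2)$. These lower bounds hold for all interactive protocols and at every noise level, and a bias-corrected federated EM algorithm attains them. Consequently, for fixed $K$ and $T\ge2$, the centralized minimax rate can be reached from a good initialization in $T$ rounds of gradient-sized uploads if and only if $mn\gtrsim Kd\cdot\mathrm{SNR}^{2/(T-1)}$. Without an initialization, with $B$ bits per client and enough clients, the optimal number of rounds is of order $1+\log(\Delta_{\max}/\sigma)/(\log m+B/d)$, where $\Delta_{\max}$ is the maximum separation and $\sigma$ is the noise level.

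**Keywords:** Federated Learning, Round Complexity, Expectation-Maximization, Local Differential Privacy, Mixture Models

## 1 Introduction

Federated learning (FL) trains a model through rounds of communication between a server and clients who keep their data [MMR+17]. Rounds are slow, so their number is a basic measure of efficiency. A standard test case with heterogeneous clients is the Federated Mixture of Linear Regressions (FMLR), in which each of $m$ clients holds $n$ samples from one of $K$ unknown regressions.

Recent analyses of EM in this model [RGO23, Li24, TCK24] show that a constant number of iterations can suffice. Li [Li24] conjectures that this holds for well-initialized EM whenever $mn$ is large enough. That work also observes that a large maximum separation $\Delta_{\max}$ between the components can hurt EM, and asks whether other algorithms are affected.

The M-step in these analyses uses exact real-valued statistics. If uploads are unrestricted, one round always suffices, because clients can send their data. The number of rounds becomes a property of the statistical problem once we impose the constraints that motivate FL, namely short or private uploads. Restricted communication is listed as an open direction in [TCK24].

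It is not obvious that many rounds should ever be needed. To locate a univariate Gaussian mean in a huge range, a server can ask different clients for different binary digits at the same time, and two rounds suffice [JKMW19]. Existing information-theoretic bounds do not exclude a similar shortcut for regression. This leads to our question: ***How many rounds does the best possible federated algorithm need to learn the FMLR model?***

### 1.1 Main Results

We show that no such shortcut exists when clients hold fewer samples than dimensions. Whatever the true noise level, short messages are only as informative as data whose noise equals the server's *current uncertainty*. The error must therefore be reduced one scale at a time.

Our contributions are as follows:

- We prove a lower bound on the error of every $T$-round protocol under a bit budget or local privacy (Theorem 1). Clients may speak in every round, see all earlier messages, and use unlimited computation. The bound also covers $K=1$, which is least squares on i.i.d. Gaussian data.
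- We give a federated EM algorithm that matches the bound (Theorem 2). For each fixed $T$, this determines the sample size at which $T$ rounds reach the minimax rate (Corollary 1).
- We determine the number of rounds needed without an initialization, for every bit budget (Theorem 3). It grows with $\log\Delta_{\max}$ even when the minimum separation is fixed, so a large maximum separation is costly for every algorithm.

Section 2 reviews related work. Section 3 defines the model, the protocols and the algorithm. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Communication, Privacy and Interaction

One line of work bounds the error of distributed or locally private estimation in terms of the available bits or privacy budget [ZDJW13, BGM+16, DJW18]. The bounds of [BHÖ20, BCÖ20] use Fisher information, as we do. They control it through the score of the raw data, so in regression they vanish as $\sigma\to0$. They also do not distinguish $T$ rounds from $T+1$.

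Another line studies rounds directly. Arjevani and Shamir [AS15] prove multi-round lower bounds for convex learning under a structural assumption on the algorithm, and an assumption-free bound for one round. Their instances do not come from randomly partitioned data, and they ask for assumption-free bounds for several rounds. Theorem 1 gives such a bound for i.i.d. data. It counts bits, whereas their model lets the word length grow with the accuracy. Dagan and Feldman [DF20] and Acharya et al. [ACST22] separate one round from many. Joseph, Mao and Roth [JMR20] obtain a round hierarchy for sequentially interactive private protocols using pointer chasing. We know of no earlier result that determines the error of Gaussian regression for each number of rounds.

Closest in technique are the memory lower bounds for low-noise regression of Sharan, Sidford and Valiant [SSV19], recently strengthened in [Ope26]. The latter also conditions on an observed projection of the parameter and works in the remaining directions. These results restrict the learner's memory, while our server remembers everything. We borrow from this literature the idea of truncating a posterior where it becomes too concentrated [Raz17, SSV19]. Our Fourier estimate is a continuous form of the fact that the inner product of two independent high-entropy sources is well spread [CG88, CR12].

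### 2.2 Mixture Models and EM Algorithm

Local convergence of EM and gradient EM for mixtures of regressions is studied in [BWY17, KC20]. In the federated model, [RGO23] treats two symmetric components, and [Li24, TCK24] treat $K$ components with a signal-to-noise ratio (SNR) of order at least $\sqrt K$. Our algorithm uses hard assignments and gradients, as in [GCYR20]. It adds a one-bit randomizer in the style of [DJW18] and a bias correction in the style of indirect inference [GMR93].

Without an initialization, centralized algorithms refine a list of candidates scale by scale [DK20, CQW26]. The algorithm of [CQW26] can cross arbitrarily many scales with one least-squares fit on exact samples. Theorem 1 rules out such jumps from short or private messages. Our protocols for this setting use the Fourier transform of the residual, following [CLS20], and a moment comparison of the kind used in [WY20].

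## 3 Problem Setup and EM Algorithm

### 3.1 Notation

- $d,K,m,n$: dimension, number of components, number of clients, samples per client.
- $\nu=d-n$.
- $T,B,\varepsilon$: number of rounds, total bits per client, privacy level. Throughout, $0<\varepsilon\le1$.
- $\|\cdot\|$: Euclidean norm. For $\theta=(\theta_1,\dots,\theta_K)$, $\|\theta\|_{\max}=\max_k\|\theta_k\|$.
- $\Delta_{\min},\Delta_{\max}$: smallest and largest distance between two true coefficient vectors, and $\mathrm{SNR}=\Delta_{\min}/\sigma$.
- $c,C$: positive absolute constants that may change between occurrences. $C_K$ depends only on $K$.

### 3.2 The FMLR model

**Assumption 1 (Data).** *Independently for each $j\in[m]$, client $j$ has a label $z_j$ uniform on $[K]$ and observes*
$$X_j\in\mathbb R^{n\times d},\qquad y_j=X_j\theta^*_{z_j}+\sigma w_j .$$
*The entries of $X_j$ and $w_j$ are independent standard Gaussians, independent of $z_j$. The noise level $\sigma>0$ is known.*

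### 3.3 Federated Protocols

A $T$-round protocol uses a public random string. In each round, all clients send messages simultaneously. A message is a randomized function of the client's data, the public string, and the transcript $\pi$ of all earlier rounds. It is a word of a finite prefix-free binary code determined by the public string and $\pi$. The code may consist of the empty word, in which case the client is silent. The server's output is a function of the public string and the final transcript. This definition covers private coins kept between rounds, since a client can resample them from their conditional law.

Fix the public string. Let $\varphi_{j,\pi}(X,y)$ be the product of the probabilities with which client $j$, holding $(X,y)$, sends its messages in $\pi$. Let $\varphi_{j,\pi,a}$ include the factor for one further message $a$. Then
$$\mathbb P(\pi\mid\text{data})=\prod_{j=1}^m\varphi_{j,\pi}(X_j,y_j),\qquad \sum_a\varphi_{j,\pi,a}=\varphi_{j,\pi}.\tag{1}$$

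We consider two constraints, each with its own *effective sample ratio* $N$.

- A protocol is **$B$-bit** if each client's messages have total length at most $B$ in every transcript. Here $N=mn/(Kd)$.
- A protocol is **$\varepsilon$-private** if $\varphi_{j,\pi}(X,y)\le e^{\varepsilon}\varphi_{j,\pi}(X',y')$ for all $j$, all $\pi$ and all pairs of data sets. This is fully interactive local differential privacy for a client's whole data set. Here $N=mn\varepsilon^2/(K^2d^2)$.

### 3.4 EM Algorithm

We use the following one-bit encoding. Let $\|u\|\le\beta$ and $0<\lambda\le1$, and let $G$ be a public standard Gaussian vector of the same dimension as $u$. The client sends a random sign $S$ with conditional mean $\lambda(\|u\|/\beta)\operatorname{sign}\langle G,u\rangle$. The server decodes it as
$$(\beta/\lambda)\sqrt{\pi/2}\;S\,G,\tag{2}$$
which has mean $u$.

**Algorithm 1** One round of bias-corrected federated EM

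**Input:** estimates $\theta=(\theta_1,\dots,\theta_K)$, a radius $\rho$, and $\lfloor m/T\rfloor$ fresh clients. Put $s=\sqrt{\rho^2+\sigma^2}$, $\beta=10s\sqrt{d/n}$ and $\mathcal B=\{\vartheta:\|\vartheta-\theta\|_{\max}\le\rho\}$.

1. **E-step.** Each client adds independent $\mathcal N(0,\rho^2)$ noise to its responses. It forms the residuals $r_k=y-X\theta_k$ and picks $\hat k=\arg\min_k\|r_k\|$.
2. **Gradient.** It forms $U\in(\mathbb R^d)^K$. Block $\hat k$ equals $X^\top r_{\hat k}/n$ if this has norm at most $\beta$, and is zero otherwise. All other blocks are zero.
3. **Upload.** In the bit model, it sends $\hat k$ and $d$ independent encodings of $U_{\hat k}$ with $\lambda=1$, whose decodings the server averages. In the private model, it sends one encoding of $U$ with $\lambda=\varepsilon/3$.
4. **M-step.** The server forms a blockwise median-of-means estimate $\widehat U$ of $\mathbb EU$ (Lemma 4). It outputs the solution of
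$$\theta^+=\operatorname{Proj}_{\mathcal B}\big(\theta+K\widehat U-h(\theta^+)\big),\qquad h(\vartheta):=K\,\mathbb E_\vartheta[U]-(\vartheta-\theta).$$

Here $\mathbb E_\vartheta$ is the expectation when the true parameter is $\vartheta$, and the projection acts blockwise. The function $h$ is the bias caused by wrong assignments and clipping. It does not depend on the data, so correcting for it costs no communication. The next proposition shows that the M-step is the fixed point of a contraction.

**Proposition 1 (Bias map).** *Suppose that $C\log(2K)\le n\le d$, that $\sigma,\rho\le R$, and that the estimates $\theta_k$ are pairwise at least $16R$ apart. Then $h$ is $\frac12$-Lipschitz on $\mathcal B$ for $\|\cdot\|_{\max}$. Moreover, $\mathbb P_\vartheta(\hat k=k)\le2/K$ for all $\vartheta\in\mathcal B$ and all $k$.*

## 4 Main Results

We begin with the lower bound. It holds even when all components but one are known.

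**Theorem 1 (Lower bound for all protocols).** *Suppose Assumption 1 holds and $\nu\ge10$. Fix $\theta_2^*,\dots,\theta_K^*$ and a ball of radius $R$. For every $T$-round protocol there is a $\theta_1^*$ in the ball such that, with probability at least $3/4$,*
$$\|\widehat\theta_1-\theta_1^*\|>\frac{R}{50}\,F^{-T/2},$$
*where*
$$F=\begin{cases}2+CT\,(m2^B)^{4/\nu}\,(d/\nu)^2\,\dfrac{mn}{Kd}&\text{if the protocol is $B$-bit},\\[2ex] 2+CT\,\dfrac{mn\varepsilon^2}{K^2d^2}&\text{if it is $\varepsilon$-private and } n\le d/2.\end{cases}$$

The bound does not involve $\sigma$. When $n\le d/2$, $B=O(d)$ and $m\le2^d$, both cases read $F=2+O(TN)$.

The proof rests on the following inequality.

**Proposition 2 (Information in one round).** *Let $\nu\ge10$ and $\theta\sim\mathcal N(z,r^2I_d)$. Let $(f_\alpha,\varphi_\alpha)$ be a finite family of pairs of bounded nonnegative measurable functions, on $\mathbb R^d$ and $\mathbb R^{n\times d}\times\mathbb R^n$ respectively. Assume that each $\varphi_\alpha(X,y)$ has bounded $y$-derivatives of every order. Put $p_\alpha(\theta)=\mathbb E_X\varphi_\alpha(X,X\theta)$, where $X$ is a standard Gaussian matrix. Suppose that, for some $\Lambda\ge1$ and some function $\mu$ with $\mathbb E\mu(\theta)\le1$,*

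*(a) $\sum_\alpha f_\alpha(\theta)\varphi_\alpha(X,y)\le\mu(\theta)$ for all $\theta,X,y$;*

*(b) $\sum_\alpha\|f_\alpha\|_\infty\|\varphi_\alpha\|_\infty\le\Lambda$.*

*Then for every unit vector $v$, with the convention $0/0=0$,*
$$\mathbb E\sum_\alpha f_\alpha(\theta)\frac{(\partial_vp_\alpha(\theta))^2}{p_\alpha(\theta)}\le C\Lambda^{4/\nu}\frac{n}{\nu r^2}.$$

A client's raw data carry Fisher information $n/\sigma^2$ in each direction. For $\Lambda=e^{O(\nu)}$, Proposition 2 replaces $\sigma^2$ by $\nu r^2$, which is of the order of the server's squared uncertainty. The weights $f_\alpha$ need no smoothness. This lets them absorb everything the other clients have said, which is how we handle full interaction.

We next match the bound from a good initialization.

**Assumption 2 (Initialization).** *The server knows $R\ge\sigma$ and estimates $\theta_1^{(0)},\dots,\theta_K^{(0)}$ that are pairwise at least $20R$ apart and satisfy $\|\theta^{(0)}-\theta^*\|_{\max}\le R$.*

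If the initial error is a small constant multiple of $\Delta_{\min}$, as in [Li24], then $R/\sigma$ is of the order of the SNR.

**Theorem 2 (Matching upper bound).** *Suppose Assumptions 1 and 2 hold, $C\log(2K)\le n\le d$, and*
$$\kappa:=\frac{CT\log(2KT)}{N}\le\frac12 .$$
*Run $T$ rounds of Algorithm 1 with radii $\rho_0=R$ and $\rho_{t+1}^2=\kappa(\rho_t^2+\sigma^2)$. With probability at least $9/10$,*
$$\|\theta^{(T)}-\theta^*\|_{\max}^2\le\kappa^TR^2+2\kappa\sigma^2 .$$
*Each client uploads at most $d+\lceil\log_2K\rceil$ bits in the bit model, and at most one $\varepsilon$-private bit in the private model.*

This guarantee needs only a constant SNR and does not involve $\Delta_{\max}$.

To combine the two theorems, let $\mathcal E_T$ be the infimum of the errors $\|\widehat\theta-\theta^*\|_{\max}$ that a $T$-round protocol can guarantee with probability $2/3$ for every $\theta^*$ satisfying Assumption 2.

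**Corollary 1 (When a constant number of rounds suffices).** *Fix $K$, and let $C\log(2K)\le n\le d/2$ and $d\ge20$. Consider either $\varepsilon$-private protocols, or $B$-bit protocols with $2d\le B=O(d)$ and $m\le2^d$.*

*(i) For fixed $T$ and $N$ larger than a constant,*
$$RN^{-T/2}\lesssim\mathcal E_T\lesssim RN^{-T/2}+\sigma N^{-1/2}.$$
*Hence $\mathcal E_T=O(\sigma/\sqrt N)$ if and only if $R/\sigma=O(N^{(T-1)/2})$.*

*(ii) If $R/\sigma\to\infty$ and $\log N/\log\log(R/\sigma)\to\infty$, the least $T$ with $\mathcal E_T\le2\sigma$ is*
$$(2+o(1))\frac{\log(R/\sigma)}{\log N}+O(1).$$

In the bit model, $\sigma/\sqrt N=\sigma\sqrt{Kd/(mn)}$ is the minimax rate of a centralized learner who knows the labels. When $R\asymp\Delta_{\min}$, part (i) says that $T\ge2$ rounds reach this rate exactly when
$$mn\gtrsim Kd\cdot\mathrm{SNR}^{2/(T-1)} .$$
One round reaches it only at bounded SNR. Thus a large $mn$ does give a constant number of rounds, but it must be polynomially large in the SNR. Each additional round strictly lowers the exponent.

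Finally, we remove the initialization.

**Theorem 3 (The cost of the maximum separation).** *Fix $K\ge2$, and suppose Assumption 1 holds with $d\ge20$ and $1\le n\le d/2$. The server knows only that $\|\theta^*\|_{\max}\le R$ and $\Delta_{\min}\ge100\sigma$, where $R/\sigma\ge C_K$. Let $T^*$ be the least number of rounds in which all $K$ vectors can be estimated within $3\sigma$, up to relabeling, with probability $2/3$.*

*(i) For $B$-bit protocols with any $B\ge1$ and $m\ge(d\log(R/\sigma))^{C_K}$,*
$$T^*\asymp 1+\frac{\log(R/\sigma)}{\log m+B/d}.$$

*(ii) For $\varepsilon$-private protocols with $m\ge(d\log(R/\sigma)/\varepsilon)^{C_K}$,*
$$T^*\asymp1+\frac{\log(R/\sigma)}{\log m}.$$

*The implied constants depend only on $K$. The lower bounds hold on instances with $\Delta_{\max}\asymp R$ and, if $K\ge3$, with $\Delta_{\min}=100\sigma$.*

The output satisfies Assumption 2 with radius $3\sigma$. If $n\ge C\log(2K)$, one further round of Algorithm 1 on another $m$ clients therefore reaches error $O(\sigma/\sqrt N)$.

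Theorems 2 and 3 together explain the role of $\Delta_{\max}$. It is irrelevant after a good initialization. It does govern the number of rounds needed to find one.

## 5 Conclusions and Discussions

We have determined the round complexity of federated regression mixtures with short or private uploads. A round can divide the squared error by about the effective sample ratio, and a bias-corrected EM algorithm achieves this.

Several questions remain. Our per-round factors differ by $T^2\log(2KT)$, which matters when $N$ is only polylogarithmic in the SNR. For $B\ll d$, Theorem 3 gives the order of the number of rounds but not the exact per-round factor. The protocols in that theorem are not designed to be computationally efficient, and their dependence on $K$ may be improvable. Finally, our results concern constrained uploads. They do not decide the conjecture of [Li24] for EM with exact real-valued statistics.

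## References

[ACST22] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

[AS15] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[BCÖ20] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[Bec75] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102(1), 1975.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[BHÖ20] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

[BWY17] S. Balakrishnan, M. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1), 2017.

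[CG88] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Computing*, 17(2), 1988.

[CLS20] S. Chen, J. Li, and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

[CQW26] Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Computing*, 41(5), 2012.

[DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[DJW18] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

[DK20] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

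[GCYR20] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

[Gla63] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2), 1963.

[GMR93] C. Gouriéroux, A. Monfort, and E. Renault. Indirect inference. *J. Applied Econometrics*, 8, 1993.

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *American J. Mathematics*, 97(4), 1975.

[HS16] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[JKMW19] M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.

[JMR20] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[KC20] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.

[Li24] C. J. Li. Enhancing federated learning efficiency: Accelerating Expectation-Maximization for non-IID data. Manuscript, 2024.

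[MMR+17] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[Ope26] OpenAI. Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[Raz17] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[RGO23] A. Reisizadeh, K. Gatmiry, and A. Ozdaglar. EM for mixture of linear regression with clustered data. arXiv:2308.11518, 2023.

[SSV19] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[TCK24] Z. Tao, R. Chandak, and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, 2024.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

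[ZDJW13] Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

## A Proof of Propositions

### A.1 Proof of Proposition 1: Bias Map

Fix $\vartheta\in\mathcal B$, and write $\mathbb E_l$ for the expectation given label $l$. After the added noise, $y=X\vartheta_l+sw$ with $w$ standard Gaussian. Let $U^\circ$ have block $l$ equal to $X^\top r_l/n$ and all other blocks zero. Since $\mathbb E_lU^\circ_l=\vartheta_l-\theta_l$,
$$h(\vartheta)=\sum_{l=1}^K\mathbb E_l[U-U^\circ],$$
and the $l$-th term depends on $\vartheta$ only through $\vartheta_l$.

The entries of $r_l$ are i.i.d. centered Gaussians of variance at most $2s^2$. For $k\ne l$, the entries of $r_k$ have variance at least $(15R)^2\ge100s^2$. Standard Gaussian tail bounds [Ver18] show that, outside an event $E$ of probability at most $2(K+1)e^{-cn}$,
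$$\|r_l\|^2\le8ns^2<\min_{k\ne l}\|r_k\|^2\qquad\text{and}\qquad\|X\|_{\rm op}\le3\sqrt d .$$
Outside $E$ we therefore have $\hat k=l$ and $U=U^\circ$. This gives $\mathbb P_\vartheta(\hat k=k)\le1/K+2(K+1)e^{-cn}\le2/K$.

Let $u,v$ be unit vectors. Since $\|r_{\hat k}\|\le\|r_l\|$,
$$|\langle u,U_k-U_k^\circ\rangle|\le\frac2n\|Xu\|\|r_l\|\mathbb 1_E .$$
By Hölder's inequality, the right side has $L^2$ norm at most $Cs\,\mathbb P(E)^{1/4}$. The score for moving $\vartheta_l$ in direction $v$ is $\langle w,Xv\rangle/s$, whose $L^2$ norm is $\sqrt n/s$. As $U-U^\circ$ is a fixed function of $(X,y)$, differentiating the density and applying Cauchy–Schwarz gives
$$|\partial_v\mathbb E_l\langle u,U_k-U_k^\circ\rangle|\le C\sqrt n\,\mathbb P(E)^{1/4}.$$
Summing over $l$, the Lipschitz constant of $h$ on the convex set $\mathcal B$ is at most $CK^{5/4}\sqrt n\,e^{-cn/4}$. This is at most $\frac12$ for $n\ge C\log(2K)$. ∎

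### A.2 Proof of Proposition 2: Information in One Round

Write $\theta=z+r\zeta$ with $\zeta$ standard Gaussian. By (b), we may replace $\mu$ by $\min(\mu,\Lambda)$.

#### A.2.1 Reduction to one response

Let $\xi=Xv$, $\hat\xi=\xi/\|\xi\|$ and $X'=(I-\hat\xi\hat\xi^\top)X$. Define
$$V=v^\perp\cap\ker X',\qquad x=P_VX^\top\hat\xi,$$
where $P_V$ is the orthogonal projection onto $V$. Almost surely $X'$ has rank $n-1$, and $X'v=0$. So $\dim V=\nu$, and $XP_V=\hat\xi x^\top$.

Given $\xi$, the vector $P_{v^\perp}X^\top\hat\xi$ is standard Gaussian on $v^\perp$ and independent of $X'$. Hence, conditionally on
$$W=(\xi,\;X',\;XP_{V^\perp},\;P_{V^\perp}\zeta),$$
the vectors $x$ and $P_V\zeta$ are independent standard Gaussians on $V$. Set
$$S=\frac{\langle x,\zeta\rangle}{\sqrt\nu},\qquad y(s)=Xz+rXP_{V^\perp}\zeta+r\sqrt\nu\,s\,\hat\xi .$$
Both $X$ and $y(s)$ are functions of $(W,x,s)$, and
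$$X(\theta+\tau v)=y\Big(S+\frac{\tau\|\xi\|}{r\sqrt\nu}\Big).$$

Let $\chi$ be the standard Gaussian density on $\mathbb R$. For $b\in\mathbb R$ define
$$\psi_{\alpha,b}(x,s)=\varphi_\alpha(X,y(s))\,\chi(s-b),\qquad g_{\alpha,b}(\tau)=\mathbb E_x\,\psi_{\alpha,b}(x,S+\tau),$$
where $\mathbb E_x$ integrates over $x$ with $W$ and $\zeta$ fixed. Since $\int\chi(s-b)\,db=1$,
$$p_\alpha(\theta+\tau v)=\mathbb E\Big[\int g_{\alpha,b}\Big(\frac{\tau\|\xi\|}{r\sqrt\nu}\Big)db\;\Big|\;\theta\Big].$$
We may differentiate under the integrals because the derivatives of $\varphi_\alpha$ are bounded. By Cauchy–Schwarz,
$$\frac{(\partial_vp_\alpha)^2}{p_\alpha}\le\frac1{\nu r^2}\,\mathbb E\Big[\|\xi\|^2\int\frac{g_{\alpha,b}'(0)^2}{g_{\alpha,b}(0)}\,db\;\Big|\;\theta\Big].$$

Apply Lemma 2 with $\delta_b=1/(1+b^2)$. The quantity to be bounded is then at most $4(I_1+I_2)/(\nu r^2)$, where
$$I_1=\mathbb E\Big[\|\xi\|^2\int\delta_b^{-2}\sum_{\tau\in\{0,\pm\delta_b\}}\sum_\alpha f_\alpha(\theta)g_{\alpha,b}(\tau)\,db\Big],$$
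$$I_2=\int\delta_b\,\mathbb E\Big[\|\xi\|^2\sum_\alpha f_\alpha(\theta)\|g'''_{\alpha,b}\|_\infty\Big]db .$$
It remains to show that both are at most $Cn\Lambda^{4/\nu}$.

#### A.2.2 Bound on $I_1$

By (a), $\sum_\alpha f_\alpha(\theta) g_{\alpha,b}(\tau)\le\mu(\theta)\,\mathbb E_x\chi(S+\tau-b)$. Also
$$\int(1+b^2)^2\sup_{|\tau|\le1}\chi(S+\tau-b)\,db\le C(1+S^4),\qquad \mathbb E_xS^4=\frac{3\|P_V\zeta\|^4}{\nu^2}.$$
Condition on $(\xi,X')$, which determines $V$ and is independent of $\zeta$. Hölder's inequality with exponent $\nu/4$, together with $\mu\le\Lambda$ and $\mathbb E\mu\le1$, gives
$$\mathbb E_\zeta\big[\mu(\theta)\|P_V\zeta\|^4\big]\le\Lambda^{4/\nu}\big(\mathbb E_\zeta\|P_V\zeta\|^\nu\big)^{4/\nu}\le4\nu^2\Lambda^{4/\nu}.$$
Since $\mathbb E\|\xi\|^2=n$, we obtain $I_1\le Cn\Lambda^{4/\nu}$.

#### A.2.3 Bound on $I_2$

Fix $b$ and condition on $W$. Let $\widehat\psi_\alpha(x,\omega)=\int\psi_{\alpha,b}(x,s)e^{-i\omega s}ds$. By Fourier inversion,
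$$\|g_{\alpha,b}'''\|_\infty\le\int|\omega|^3\,\big|\mathbb E_x[\widehat\psi_\alpha(x,\omega)e^{i\omega S}]\big|\,d\omega .$$
Put $\bar\psi_\alpha(x)=\int\psi_{\alpha,b}(x,s)\,ds$, so that $|\widehat\psi_\alpha|\le\bar\psi_\alpha\le\|\varphi_\alpha\|_\infty$. Given $W$, the variables $f_\alpha(\theta)$ and $\bar\psi_\alpha(x)$ are independent. Thus (a) yields
$$\sum_\alpha\mathbb E[f_\alpha\mid W]\,\mathbb E[\bar\psi_\alpha\mid W]\le\bar\mu:=\mathbb E[\mu\mid W].$$

Apply Lemma 1 on $V$ for each $\alpha$. Then sum over $\alpha$, using Hölder's inequality, the last display and (b). With $M=e\Lambda^{2/\nu}$ and $\bar\mu^{1-1/q}\le1+\bar\mu$, we get for every $q\ge2$
$$\sum_\alpha\mathbb E\Big[f_\alpha\big|\mathbb E_x[\widehat\psi_\alpha e^{i\omega S}]\big|\;\Big|\;W\Big]\le(1+\bar\mu)\Big(\frac{M\nu}{q\omega^2}\Big)^{\nu/(2q)}.$$

Let $\omega_0^2=eM\nu/2$. For $0<|\omega|\le\omega_0$ choose $q=eM\nu/\omega^2$, so that the last factor equals $\exp(-\omega^2/(2eM))$. For $|\omega|>\omega_0$ choose $q=2$, so that it equals $e^{-\nu/4}(\omega_0/|\omega|)^{\nu/2}$. Since $\nu\ge10$, the integral of this factor against $|\omega|^3$ is at most
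$$4e^2M^2+2e^{-\nu/4}\omega_0^4\le CM^2 .$$
Finally, $\mathbb E[\|\xi\|^2(1+\bar\mu)]\le2n$ because $\xi$ and $\theta$ are independent, and $\int\delta_b\,db<\infty$. Hence $I_2\le Cn\Lambda^{4/\nu}$. ∎

## B Proof of Theorem 1

Write $\theta=\theta_1^*$, and let $Z_0$ be the center of the ball. We draw $\theta\sim\mathcal N(Z_0,r_0^2I_d)$ with $r_0=R/(5\sqrt d)$. By Markov's inequality, $\theta$ lies outside the ball with probability at most $1/25$. All estimates below are uniform in the public string, which we fix.

### B.1 Preliminary Reductions

**Bit model.** Condition on the labels. With probability at least $9/10$, at most $10m/K$ clients have label $1$. Assume this from now on.

Consider the strategy that ignores the data and picks each code word with probability proportional to $2^{-\text{length}}$. Let $u_{j,\pi}$ and $u_{j,\pi,a}$ be its factors in (1). By Kraft's inequality they are at least $2^{-B}$. Modify the protocol so that each client independently follows this strategy throughout with probability $1/(50m)$. This changes the law of the output by at most $1/50$ in total variation. The new factors, still denoted $\varphi$, satisfy (1) and
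$$\frac{u}{50m}\le\varphi\le2^Bu.\tag{3}$$

**Private model.** Do not condition on the labels. Let $u_{j,\pi}$ and $u_{j,\pi,a}$ be the factors of client $j$ at one fixed data set. Then
$$e^{-\varepsilon}u\le\varphi\le e^{\varepsilon}u.\tag{4}$$
Messages with $u_{j,\pi,a}=0$ are never sent, and we discard them.

In both models $\sum_au_{j,\pi,a}=u_{j,\pi}$. Let $p_{j,\pi}(\theta)$ and $p_{j,\pi,a}(\theta)$ be the expectations of the factors over client $j$'s data. They are smooth, have bounded gradients, and are bounded away from zero. By independence of the clients,
$$\mathbb P_\theta(\pi)=\prod_jp_{j,\pi}(\theta).$$
Given $\theta$ and $\pi$, the next messages are independent, with laws $q_j(a)=p_{j,\pi,a}/p_{j,\pi}$.

### B.2 The Truncated Likelihood

Put $r_t^2=r_0^2F^{-t}$ for $0\le t\le T$, and $r_{T+1}=0$. Write
$$\theta=Z_0+G_0+\dots+G_T$$
with independent $G_t\sim\mathcal N(0,(r_t^2-r_{t+1}^2)I_d)$. Let $\mathcal F_t$ be generated by $G_0,\dots,G_{t-1}$. Given $\mathcal F_t$, the vector $\theta$ is Gaussian with covariance $r_t^2I_d$.

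For each $t$-round transcript $\pi$ we define functions $L_t(\pi,\cdot)$ and $\widetilde L_t(\pi,\cdot)$ on $\mathbb R^d$. Start with $L_0=1$, and set
$$c_t(\pi)=\mathbb E[L_t(\pi,\theta)\mid\mathcal F_t],\qquad \widetilde L_t(\pi,\cdot)=\min\{L_t(\pi,\cdot),\,e^\nu c_t(\pi)\},$$
$$L_{t+1}\big((\pi,a_1,\dots,a_m),\cdot\big)=\widetilde L_t(\pi,\cdot)\prod_jq_j(a_j).$$
The functions $L_t$ and $\widetilde L_t$ are $\mathcal F_t$-measurable, positive and Lipschitz. By induction,
$$\widetilde L_t(\pi,\theta)\le L_t(\pi,\theta)\le\mathbb P_\theta(\pi),\qquad\sum_\pi c_t(\pi)\le1.$$

Define
$$J_t=\mathbb E\sum_\pi\frac{\|\nabla L_t(\pi,\theta)\|^2}{L_t(\pi,\theta)},$$
where the gradient acts on the second argument. Replacing $L_t$ by $\widetilde L_t$ cannot increase this quantity, since $\nabla\widetilde L_t=0$ almost everywhere on the truncated set. Given $\theta$ and $\pi$, the scores $\nabla\log q_j(a_j)$ are independent and centered, so all cross terms in $J_{t+1}$ vanish. Each score is the centered version of $\nabla\log p_{j,\pi,a_j}$. Bounding variances by second moments gives
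$$J_{t+1}\le J_t+\sum_j\mathbb ED_{j,t},\qquad D_{j,t}=\mathbb E\Big[\sum_{\pi,a}\frac{\widetilde L_t(\pi,\theta)}{p_{j,\pi}}\cdot\frac{\|\nabla p_{j,\pi,a}\|^2}{p_{j,\pi,a}}\;\Big|\;\mathcal F_t\Big].\tag{5}$$

### B.3 Bound on $D_{j,t}$

We show that $\sum_jD_{j,t}\le\Gamma/r_t^2$, where
$$\Gamma=C(m2^B)^{4/\nu}\frac{mnd}{K\nu}\quad\text{(bit model)},\qquad\Gamma=C\frac{mn\varepsilon^2}{K^2d}\quad\text{(private model)}.\tag{6}$$
Let $\bar\varphi_{\pi,a}(X,y)=\mathbb E_w\varphi_{j,\pi,a}(X,y+\sigma w)$. This function has bounded $y$-derivatives of every order.

**Bit model.** Only clients with label $1$ contribute. For such a client, apply Proposition 2 given $\mathcal F_t$ with
$$\alpha=(\pi,a),\qquad f_\alpha=\widetilde L_t(\pi,\cdot)/p_{j,\pi},\qquad\varphi_\alpha=\bar\varphi_{\pi,a}.$$
We have $f_\alpha\le\prod_{j'\ne j}p_{j',\pi}$. Moreover,
$$\sum_{\pi,a}\bar\varphi_{\pi,a}(X,y)\prod_{j'\ne j}p_{j',\pi}(\theta)=1,$$
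because the summand is the law of $(\pi,a)$ when client $j$ holds $(X,y+\sigma w)$ and the others hold data generated under $\theta$. So (a) holds with $\mu=1$. By (3),
$$\sum_\alpha\|f_\alpha\|_\infty\|\varphi_\alpha\|_\infty\le\sum_{\pi,a}\frac{50m\,e^\nu c_t(\pi)}{u_{j,\pi}}\,2^Bu_{j,\pi,a}\le50m\,e^\nu2^B=:\Lambda .$$
Summing over the $d$ coordinate directions and at most $10m/K$ clients proves (6).

**Private model.** We first prove a consequence of Proposition 2. Let $\theta\sim\mathcal N(z,r^2I_d)$. Let $P(\theta)=\mathbb E_X\phi(X,X\theta)$, where $0\le\phi\le1$ has bounded $y$-derivatives of every order. Let $0\le f\le e^\nu$ satisfy $\mathbb Ef\le1$. We claim that
$$\mathbb E\big[f\|\nabla P\|^2\big]\le\frac{Cn}{dr^2}.\tag{7}$$

Take a $\frac12$-net of the unit sphere with at most $5^d$ points. Partition $\mathbb R^d$ into measurable sets $A_v$, indexed by the net, such that $\partial_vP\ge\|\nabla P\|/2$ on $A_v$. Put $\gamma_v=\mathbb E[f\mathbb 1_{A_v}]+5^{-d}$. Apply Proposition 2 to the single pair $(f\mathbb 1_{A_v}/\gamma_v,\phi)$, with $\mu=f\mathbb 1_{A_v}/\gamma_v$ and $\Lambda=e^\nu5^d$. Since $P\le1$ and $\nu\ge d/2$,
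$$\mathbb E\big[f\mathbb 1_{A_v}(\partial_vP)^2\big]\le\frac{C\gamma_vn}{dr^2}.$$
As $\sum_v\gamma_v\le2$, the claim follows.

By (4), we can write $\bar\varphi_{\pi,a}=u_{j,\pi,a}\big(e^{-\varepsilon}+(e^\varepsilon-e^{-\varepsilon})\phi_{\pi,a}\big)$ with $0\le\phi_{\pi,a}\le1$. Let $P_{\pi,a}(\theta)=\mathbb E_X\phi_{\pi,a}(X,X\theta)$. Only the label-$1$ component depends on $\theta$, so
$$\nabla p_{j,\pi,a}=\frac{e^\varepsilon-e^{-\varepsilon}}K\,u_{j,\pi,a}\nabla P_{\pi,a}.$$
Using (4) in the denominators of (5), and then (7) with $f=\widetilde L_t(\pi,\cdot)/c_t(\pi)$, we get
$$D_{j,t}\le\frac{C\varepsilon^2}{K^2}\sum_{\pi,a}\frac{u_{j,\pi,a}}{u_{j,\pi}}\,\mathbb E\big[\widetilde L_t(\pi,\theta)\|\nabla P_{\pi,a}\|^2\mid\mathcal F_t\big]\le\frac{C\varepsilon^2n}{K^2d\,r_t^2}.$$
Summing over the $m$ clients proves (6).

### B.4 Completing the Proof

Choose the constant in $F$ so that $F\ge2+20T\Gamma/\nu$. Since $J_0=0$, (5) and (6) give $J_t\le2\Gamma/r_{t-1}^2$ for $1\le t\le T$.

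For $x\ge0$ we have $x\log x-x+1\ge\nu(x-e^\nu)_+$. Apply this to $x=L_t/c_t$, and use Lemma 3 given $\mathcal F_t$. The mass removed at step $t$ satisfies
$$\mathbb E\sum_\pi(L_t-\widetilde L_t)\le\frac1\nu\,\mathbb E\sum_\pi L_t\log\frac{L_t}{c_t}\le\frac{r_t^2J_t}{2\nu}\le\frac{\Gamma}{\nu F}\le\frac1{20T}.$$
Passing from $\widetilde L_t$ to $L_{t+1}$ preserves total mass. Therefore
$$\mathbb E\sum_\pi\big(\mathbb P_\theta(\pi)-\widetilde L_T(\pi,\theta)\big)\le\frac1{20}.$$

Let $\rho=r_T\sqrt d/10=(R/50)F^{-T/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Given $\mathcal F_T$, it therefore contains $\theta$ with probability at most $(e/100)^{d/2}$. Since $\widetilde L_T\le e^\nu c_T$,
$$\mathbb P(\|\widehat\theta_1-\theta\|\le\rho)\le\frac1{20}+e^\nu(e/100)^{d/2}\le\frac1{20}+2^{-d}.$$

Now account for the labels, the modification of the protocol, and the prior mass outside the ball. The probability that $\theta$ lies in the ball and the original protocol errs by more than $\rho$ is at least
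$$1-\frac1{10}-\frac1{50}-\frac1{25}-\frac1{20}-2^{-d}>\frac34 .$$
So some $\theta$ in the ball has the stated property. ∎

## C Proof of Theorem 2

The message lengths follow from Algorithm 1. The private version is $\varepsilon$-private because each client speaks once and $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.

Since $\kappa\le\frac12$ and $\sigma\le R$, every radius $\rho_t$ is at most $R$. Suppose that a round starts with $\|\theta-\theta^*\|_{\max}\le\rho=\rho_t$. Then $\theta^*\in\mathcal B$, and the estimates $\theta_k$ are pairwise at least $16R$ apart. So Proposition 1 applies.

The decoded uploads $\widetilde U$ are i.i.d. with mean $\mathbb EU$. In the bit model, the average of $d$ decodings (2) has second moment at most $3\beta^2$ given the data. It is placed in block $k$ with probability at most $2/K$, so $\mathbb E\|\widetilde U_k\|^2\le6\beta^2/K$. In the private model, (2) gives $\mathbb E\|\widetilde U_k\|^2\le15\beta^2d/\varepsilon^2$. In both models,
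$$K^2\,\mathbb E\|\widetilde U_k\|^2\le Cs^2m/N .$$

We have $m/T\ge C\log(2KT)$ because $N\le m$ and $\kappa\le\frac12$. By Lemma 4 and a union bound over $k$, with probability at least $1-1/(10T)$,
$$K^2\|\widehat U-\mathbb EU\|_{\max}^2\le\frac{CT\log(2KT)}{N}\,s^2\le\frac{\kappa s^2}4,$$
provided the constant in $\kappa$ is large enough.

By the definition of $h$, we have $\theta^*=\operatorname{Proj}_{\mathcal B}(\theta+K\mathbb EU-h(\theta^*))$. The projection is nonexpansive, so
$$\|\theta^+-\theta^*\|_{\max}\le K\|\widehat U-\mathbb EU\|_{\max}+\tfrac12\|\theta^+-\theta^*\|_{\max}.$$
Hence $\|\theta^+-\theta^*\|_{\max}^2\le\kappa s^2=\rho_{t+1}^2$. All $T$ rounds succeed with probability at least $9/10$, and solving the recursion gives $\rho_T^2\le\kappa^TR^2+2\kappa\sigma^2$. ∎

## D Proof of Corollary 1

Under the hypotheses, Theorem 1 holds with $F=2+O(TN)$. Apply it to the ball of radius $R$ around $\theta_1^{(0)}$, with $\theta_k^*=\theta_k^{(0)}$ for $k\ge2$. Theorem 2 also applies, since $d+\lceil\log_2K\rceil\le2d$. Thus, whenever $\kappa\le\frac12$,
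$$\frac R{50}\big(2+O(TN)\big)^{-T/2}\le\mathcal E_T\le\big(\kappa^TR^2+2\kappa\sigma^2\big)^{1/2}.$$
This proves (i).

For (ii), we have $F=N^{1+o(1)}$ and $\kappa=N^{-1+o(1)}$, uniformly over $1\le T\le\lceil\log(R/\sigma)\rceil$. The upper bound is at most $2\sigma$ once $\kappa^TR^2\le\sigma^2$, which happens within this range of $T$. The lower bound exceeds $2\sigma$ unless $F^{T/2}\ge R/(100\sigma)$. Taking logarithms proves the claim. ∎

## E Proof of Theorem 3

### E.1 Lower Bound

Let $v$ be a unit vector, and put $\theta_k^*=100\sigma(k-2)v$ for $k\ge2$. Let $\theta_1^*$ range over the ball of radius $R/4$ centered at $-Rv/2$. For $R/\sigma\ge C_K$, these instances have all the stated properties.

A successful output contains exactly one point within $R/4+3\sigma$ of $-Rv/2$, and that point is within $3\sigma$ of $\theta_1^*$. Theorem 1 therefore forces $(R/200)F^{-T/2}\le3\sigma$.

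We may assume $T\le m$, since $m\ge\log(R/\sigma)$. Then $\log F\le C(\log m+B/d)$ in the bit model, and $\log F\le C\log m$ in the private model. The lower bounds follow.

### E.2 Upper Bound with One Private Bit

Both of our protocols use $\lfloor m/T\rfloor$ fresh clients per round and one sample $(x,y)$ per client. They maintain a list of at most $K$ centers and a radius $\rho\ge\sigma$ such that each $\theta_k^*$ is within $\rho$ of a center. Initially the list is $\{0\}$ and $\rho=R$. Once $\rho\le3\sigma$, the separation condition makes the list a valid output.

Both protocols estimate the function
$$H_{\theta^*}(v)=\mathbb E\cos\big(\tau(y-\langle x,v\rangle)\big)=\frac1K\sum_{k=1}^K\exp\Big(-\frac{\tau^2}2\big(\|\theta_k^*-v\|^2+\sigma^2\big)\Big).$$

**Directions.** There is a set $\mathcal U$ of $O(K^2d)$ unit vectors such that, for every $w\ne0$, fewer than $|\mathcal U|/K$ of them satisfy
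$$|\langle w,u\rangle|\le\frac{\|w\|}{2K\sqrt d}.$$
Indeed, a uniformly random unit vector satisfies this inequality with probability at most $1/(2K)$. Slabs have VC dimension $O(d)$, so a random set works by the VC inequality [Ver18].

**One round.** Take $\tau=1/\rho$, and take $\varepsilon=1$ in the bit model. The test points are $a+i\rho u$, where $a$ is a center, $u\in\mathcal U$ and $i\in\{0,\dots,2K\}$. Divide the clients evenly among them. A client assigned to $v$ sends a random sign with mean $(\varepsilon/3)\cos(\tau(y-\langle x,v\rangle))$. This is one $\varepsilon$-private bit.

By Hoeffding's inequality, with probability at least $1-1/(10T)$, the server learns $H_{\theta^*}$ at all test points within
$$\eta=C_K\sqrt{\frac{dT\log(dT)}{m\varepsilon^2}} .$$
The new list is any $K$-tuple $\vartheta$ for which $H_\vartheta$ fits all these estimates within $\eta$. Such a tuple exists, since $\theta^*$ is one.

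**Analysis.** Fix $k$, a center $a$ with $\|\theta_k^*-a\|\le\rho$, and $u\in\mathcal U$. Put
$$t_l=\frac{\langle\theta_l^*-a,u\rangle}\rho,\qquad \gamma_l=\frac1K\exp\Big(-\frac{\|\theta_l^*-a\|^2+\sigma^2}{2\rho^2}\Big),$$
and define $t_l'$ and $\gamma_l'$ from $\vartheta$ in the same way. Then $H_{\theta^*}(a+i\rho u)=e^{-i^2/2}\sum_l\gamma_l(e^{t_l})^i$. Hence
$$\Big|\sum_l\gamma_l(e^{t_l})^i-\sum_l\gamma_l'(e^{t_l'})^i\Big|\le2\eta e^{2K^2},\qquad i=0,\dots,2K.$$

Consider the polynomial
$$Q(s)=\prod_{l=1}^K\Big(\frac{s-e^{t_l'}}{1+e^{t_l'}}\Big)^2 .$$
It is nonnegative and vanishes at every $e^{t_l'}$. The absolute values of its coefficients sum to at most $1$. Therefore $\gamma_kQ(e^{t_k})\le2\eta e^{2K^2}$. Since $\gamma_k\ge1/(eK)$, some $l$ satisfies
$$\frac{|e^{t_k}-e^{t_l'}|}{1+e^{t_l'}}\le C_K\eta^{1/(2K)} .$$

For $T\le C_K\log(R/\sigma)$, our assumption on $m$ makes the right side at most $1/10$. As $|t_k|\le1$, this forces $|t_l'|\le2$, and then $|t_k-t_l'|\le C_K\eta^{1/(2K)}$.

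A single index $l$ serves for at least $|\mathcal U|/K$ directions. By the choice of $\mathcal U$ and the assumption on $m$,
$$\|\theta_k^*-\vartheta_l\|\le C_K\sqrt d\,\eta^{1/(2K)}\rho\le m^{-1/(8K)}\rho .$$
So the next radius can be taken to be $\max\{\sigma,m^{-1/(8K)}\rho\}$, and $T=\lceil8K\log(R/\sigma)/\log m\rceil$ rounds suffice. This proves (ii), and also (i) when $B\le Cd\log m$.

### E.3 Upper Bound with Long Messages

Now let $B>Cd\log m$. For a small absolute constant $c$, put
$$\eta=\tfrac13\max\{2^{-cB/d},\sigma/R\},\qquad\lambda=\max\{\eta\rho,\sigma\},\qquad\tau^2=\frac{2\log(4K)}{\lambda^2}.$$
Let $q=K^{-1}e^{-\tau^2\sigma^2/2}$, so that $q\ge1/(4K^2)$. If $v$ is within $1/(4\tau)$ of some $\theta_k^*$, then $H_{\theta^*}(v)\ge3q/4$. If $v$ is farther than $\lambda$ from all of them, then $H_{\theta^*}(v)<q/4$.

Divide the clients evenly among the centers, and let $A=\lceil C_Kd/\eta\rceil$. A client assigned to the center $a$ clips each coordinate of $x$ to $[-A,A]$ and rounds it to a multiple of $1/A$, obtaining $\tilde x$. It sends $\tilde x$ and the phase $\tau(y-\langle x,a\rangle)\bmod2\pi$, rounded to a value $\tilde\phi$ with the same precision. This takes at most $Cd\log A\le B$ bits.

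For $\|v-a\|\le\rho$, the statistic $\cos(\tilde\phi-\tau\langle\tilde x,v-a\rangle)$ estimates $H_{\theta^*}(v)$ with bias at most $(1+2d\tau\rho)/A\le q/8$. Take a $1/(4\tau)$-net of the ball of radius $\rho$ around each center. Each net has at most $(C_K/\eta)^d$ points. By Hoeffding's inequality, $C_K(d\log(1/\eta)+\log T)$ clients make all the averages accurate within $q/4$, with probability at least $1-1/(10T)$. Our assumption on $m$ provides this many clients per round.

Keep the net points whose estimate is at least $q/2$. Among them, select a maximal subset with pairwise distances greater than $2\lambda$. Every kept point is within $\lambda$ of some $\theta_k^*$, so at most $K$ points are selected. Every $\theta_k^*$ is within $1/(4\tau)\le\lambda$ of a kept point, and hence within $3\lambda$ of a selected one.

The radius thus becomes $\max\{3\eta\rho,3\sigma\}$. It reaches $3\sigma$ after at most
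$$\Big\lceil\frac{\log(R/\sigma)}{\log(1/(3\eta))}\Big\rceil=O\Big(1+\frac{d\log(R/\sigma)}B\Big)$$
rounds. ∎

## F Auxiliary Lemmas

**Lemma 1.** *Let $x,\zeta$ be independent standard Gaussians in $\mathbb R^\nu$. Let $f\ge0$ and a complex-valued $g$ be bounded measurable functions. For $q\ge2$ and $\omega\ne0$,*
$$\mathbb E_\zeta\Big[f(\zeta)\,\big|\mathbb E_x\,g(x)e^{i\omega\langle x,\zeta\rangle/\sqrt\nu}\big|\Big]\le\big(\mathbb Ef\;\mathbb E|g|\big)^{1-1/q}\big(\|f\|_\infty\|g\|_\infty\big)^{1/q}\Big(\frac{e\nu}{q\omega^2}\Big)^{\nu/(2q)}.$$

*Proof.* Let $1/p+1/q=1$, and let $\gamma$ be the standard Gaussian density. With $\widehat G(\xi)=\int G(x)e^{-2\pi i\langle x,\xi\rangle}dx$, the sharp Hausdorff–Young inequality [Bec75] states that
$$\|\widehat G\|_q\le\big(p^{1/p}/q^{1/q}\big)^{\nu/2}\|G\|_p .$$
The constant is at most $(e/q)^{\nu/(2q)}$, because $\log p\le p-1=p/q$. By Hölder's inequality and a change of variables, the left side of the lemma is at most
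$$\|f\gamma\|_p\Big(\frac{2\pi\sqrt\nu}{|\omega|}\Big)^{\nu/q}\Big(\frac eq\Big)^{\nu/(2q)}\|g\gamma\|_p .$$
Now apply $\|G\|_p\le\|G\|_1^{1/p}\|G\|_\infty^{1/q}$ and $\|\gamma\|_\infty=(2\pi)^{-\nu/2}$ to both norms. □

The next lemma is a local form of Glaeser's inequality [Gla63].

**Lemma 2.** *If $g:\mathbb R\to[0,\infty)$ is three times continuously differentiable and $\delta>0$, then*
$$g'(0)^2\le4g(0)\Big(\frac{g(-\delta)+g(0)+g(\delta)}{\delta^2}+\delta\|g'''\|_\infty\Big).$$

*Proof.* By rescaling, assume $\delta=1$. Put $\Sigma=g(-1)+g(0)+g(1)$ and $A=\|g'''\|_\infty$, which we may assume finite. Taylor's theorem at $\pm1$ gives
$$|g'(0)|\le\Sigma/2+A/6,\qquad|g''(0)|\le2\Sigma+A/3 .$$
So $H=2(\Sigma+A)$ bounds both $|g'(0)|$ and $\sup_{[-1,1]}|g''|$. If $H=0$ there is nothing to prove. Otherwise $t=-g'(0)/H$ lies in $[-1,1]$, and $0\le g(t)\le g(0)-g'(0)^2/(2H)$. □

We also use the Gaussian logarithmic Sobolev inequality and the median-of-means bound.

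**Lemma 3** [Gro75]. *If $\theta\sim\mathcal N(z,r^2I_d)$ and $L$ is positive, bounded and Lipschitz, then*
$$\mathbb E\Big[L\log\frac L{\mathbb EL}\Big]\le\frac{r^2}2\,\mathbb E\frac{\|\nabla L\|^2}L .$$

**Lemma 4** [HS16]. *Let $0<\delta\le\frac12$. Given $M\ge C\log(1/\delta)$ i.i.d. copies of a random vector $Y$, the Euclidean median-of-means estimator $\widehat Y$ satisfies, with probability at least $1-\delta$,*
$$\|\widehat Y-\mathbb EY\|^2\le\frac{C\,\mathbb E\|Y\|^2\log(1/\delta)}M .$$
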